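# Embedded Sequential Convex Programming with Fixed Endpoints: Which Lie Groups Admit a Safe Embedding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded Sequential Convex Programming (E-SCP) optimizes trajectories on a manifold by linearizing in an ambient Euclidean space. Its convergence theorem requires a goal map that is a submersion on the manifold. This excludes prescribing the final state in ambient coordinates, as is usual in attitude control. We determine when a choice of embedding can remove this restriction on a connected Lie group $G$. We consider time-dependent, control-affine problems with fixed endpoints, in which the body velocity is affine in the controls and in auxiliary Euclidean states. An embedding of $G$, together with an extension of its invariant vector fields, is called *safe* if every convergent run on every such problem tends to a Pontryagin extremal. We prove that a safe embedding exists if and only if the closure of $[G,G]$ is torsion-free. In particular, for every embedding of $SO(3)$, $SE(3)$ or the unit quaternions, there is a problem on which E-SCP, started from the straight line, converges geometrically to a feasible trajectory that is not an extremal. The standard embedding of a torus also fails, whereas a product of rounded squares is safe. For one polynomial embedding of $\mathbb R^2$, failure occurs on a strongly convex problem from an open dense set of initial guesses.

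## I. Introduction

Many robotic systems evolve on Lie groups, and their states are stored in redundant coordinates such as quaternions, rotation matrices or cosine–sine pairs. Bonalli, Bylard, Cauligi, Lew and Pavone [1] proposed to apply Sequential Convex Programming (SCP) directly in these coordinates. The manifold constraint is dropped and the linearized dynamics are enforced exactly. Their convergence theorem [1, Theorem 3] concerns goals $g^{-1}(0)$, where $g$ is a submersion at $0$ on the manifold $M$. Their spacecraft example, however, prescribes all four components of the final quaternion. The corresponding map has rank three on $S^3$, so the example lies outside the theorem. Since the embedding and the extension of the dynamics can be chosen freely, one may hope that a good choice closes this gap.

Earlier work does not settle the question. Bonalli, Lew and Pavone [2] allow time-dependent data and shrinking trust regions. They obtain a limiting multiplier in the ambient space and project it onto $T^*M$. With a prescribed endpoint, however, every feasible trajectory is an abnormal extremal of the ambient problem, with a multiplier whose projection is zero. Gros and Zanon [3] showed that invariants make boundary conditions linearly dependent, and modified the constraints to restore independence. Stabilized methods address such degeneracy near a solution [4]. Kraisler, Mesbahi and Açıkmeşe [5] observed that SCP depends on the state representation and designed an intrinsic variant. Sharma et al. [6] traced suboptimal solutions to drift of the quaternion norm under discretization. The effect studied here involves no discretization: the embedded problem is exactly equivalent to the original one, and the error comes from the iteration.

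The mechanism is as follows. If $M\subseteq\mathbb R^N$ has dimension $n$, then $N-n$ terminal equations are redundant along feasible trajectories. The iterates are not exactly feasible, so after linearization these equations can have small nonzero coefficients. An equation does not weaken when its coefficients shrink. It can thus forbid a descent direction at every iteration and still be absent from the limiting problem.

*Statement of Contributions:* First, for the problems of Section II, we classify the connected Lie groups on which some embedding guarantees that limits of convergent runs are extremals. Second, we identify an obstruction that no extension of the dynamics can remove, namely the second fundamental form evaluated on a Lie bracket. Third, we construct a safe embedding whenever one exists. For tori it has the same dimension as the manipulator embedding of [1], which is itself unsafe. Fourth, we give one realization for which failure is generic in the initial guess.

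*Structure of the Paper:* Section II defines the problems and the algorithm. Section III contains the classification, Section IV the generic example, and Section V the conclusions. The longer proofs are in the Appendix.

*Notation:* Covectors are rows. We write $\mathrm{II}$ for the second fundamental form of $M\subseteq\mathbb R^N$. If $F$ is an ambient vector field tangent to $M$ and $v\in T_xM$, then $\mathrm{II}_x(v,F(x))$ is the normal part of $DF(x)v$.

## II. Problem Formulation and Embedded SCP on Lie Groups

### A. Point-to-Point Problems

Let $G$ be a connected Lie group, and let $f_1,\dots,f_n$ be a basis of its left-invariant vector fields. The state is $X=(y,x)\in\mathbb R^d\times G$, and controls take values in a compact convex set $U\subseteq\mathbb R^m$. Problem (**OCP**) is to minimize
$$\int_{t_0}^{t_f}\big(\|u\|_R^2+g(t,X,u)\big)\,dt$$
subject to $X(t_0)=\bar X_0$, $X(t_f)=\bar X_f$ and
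$$\dot y=f_y(t,X,u),\qquad \dot x=\sum_j\xi^jf_j(x),\qquad \xi=A(t)y+B(t)u+\bar\xi(t).\tag{1}$$
All data are smooth, $R$ is positive definite, and $f_y$ and $g$ are affine in $u$. This class includes kinematic models, where $\xi=u$, and mechanical systems on $G\times\mathfrak g$, where $\xi$ is part of $y$.

A feasible pair is an *extremal* if some multiplier $(p^0,p)\ne0$, with $p^0\le0$ and $p(t)\in T^*_{X(t)}(\mathbb R^d\times G)$, satisfies the adjoint equation and the maximality condition of the Pontryagin Maximum Principle (PMP) [7]. Every local minimizer is an extremal.

### B. Realizations and Convex Subproblems

A *realization* of $G$ is a smooth embedding onto a closed submanifold $M\subseteq\mathbb R^N$, together with smooth vector fields $F_1,\dots,F_n$ on $\mathbb R^N$ that extend $f_1,\dots,f_n$. The state $y$ is left as it is. After extending $f_y$ and $g$ smoothly in any way, we write the ambient dynamics as $\dot X=\Phi(t,X,u)$.

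Given $(X_k,u_k)$, the subproblem (**LEOCP**)$_{k+1}$ is to minimize
$$\int_{t_0}^{t_f}\Big(\|u\|_R^2+g(t,X_k,u)+\partial_Xg(t,X_k,u_k)(X-X_k)+h\big(\|X-X_k\|^2-\Delta_k\big)\Big)dt$$
subject to $u\in U$, both endpoint conditions, and
$$\dot X=\Phi(t,X_k,u)+\partial_X\Phi(t,X_k,u_k)(X-X_k).$$
Here $\Delta_k\ge0$, and $h$ is a fixed smooth convex function with $h=0$ on $(-\infty,0]$ and $h'\le1$. This is the scheme of [1], with the state-dependent coefficient of $u$ in the cost linearized as in [2]. That coefficient is constant in our counterexamples.

Because $\xi$ is affine in $(y,u)$, the $x$-equation of the subproblem is
$$\dot x=\sum_j\xi^jF_j(x_k)+\sum_j\xi_k^j\,DF_j(x_k)(x-x_k),\tag{2}$$
where $\xi$ and $\xi_k$ are given by (1) at $(y,u)$ and $(y_k,u_k)$.

A *run* is an infinite sequence of optimal solutions of successive subproblems. It is *convergent* if $X_k$ converges uniformly and $u_k$ converges weakly in $L^2$. A realization is **safe** if, for every (**OCP**) and all choices of extensions, radii and initial guess, the limit of every convergent run is an extremal. Safety does not assert that runs converge.

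### C. Limits of Convergent Runs

Let $\mathcal T$ be the tangent space of $\mathbb R^d\times M$ at $\bar X_f$. The following lemma is the limiting argument of [1], [2], stated with the nondegeneracy condition that we need.

**Lemma 1** (Limit Lemma). *The limit of a convergent run is feasible for* (**OCP**). *Suppose that PMP multipliers $(p_k^0,p_k)$ of* (**LEOCP**)$_{k+1}$ *satisfy $(p_k^0,p_k(t_f))\to(p^0,\lambda)$ along a subsequence, with $(p^0,\lambda|_{\mathcal T})\neq0$. Then the limit is an extremal.*

*Proof.* We have $X_{k+1}-X_k\to0$ uniformly, and $\Phi$ is affine in $u$. We may thus pass to the limit in the integrated dynamics. The limit stays on $\mathbb R^d\times M$ because $\Phi$ is tangent to this closed submanifold.

The adjoint equation of the subproblem is
$$\dot p_k=-p_k\,\partial_X\Phi(t,X_k,u_k)-p_k^0\,\partial_Xg(t,X_k,u_k)+O(|p^0_k|\,\|X_{k+1}-X_k\|_\infty).$$
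Along the subsequence the $p_k$ are bounded and equi-Lipschitz, so we may assume that they converge uniformly to some $p$. The coefficients are affine in $u_k$, so $p$ solves the ambient adjoint equation along the limit.

The control $u_{k+1}$ maximizes
$$\int \Big(p_k\Phi(t,X_k,u)+p_k^0\big(\|u\|_R^2+g(t,X_k,u)\big)\Big)\,dt$$
over admissible controls. By weak lower semicontinuity of the norm, the limit control maximizes the limiting integral. Hence it maximizes the integrand almost everywhere.

The linearized flow preserves the tangent bundle of $\mathbb R^d\times M$. The restriction of $p$ to that bundle therefore satisfies the intrinsic PMP. It is nontrivial, jointly with $p^0$, by hypothesis. ∎

## III. Classification and Theoretical Guarantees

**Theorem 2** (Classification). *A connected Lie group $G$ has a safe realization if and only if the closure $H$ of its commutator subgroup has no nontrivial element of finite order. In particular, a compact connected Lie group has a safe realization if and only if it is a torus.*

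Thus $\mathbb T^n$ and $SE(2)$ have safe realizations. The groups $S^3$, $SO(3)$, $SE(3)$ and $SL(2,\mathbb R)$ have none, in any ambient dimension.

### A. An Obstruction That Is Independent of the Extension

**Theorem 3** (False Convergence). *Consider a realization satisfying one of the following conditions.*

*(a) There are $\bar x\in M$ and indices $a,b,j$ with $\mathrm{II}_{\bar x}([f_a,f_b],f_j)\ne0$.*

*(b) It is the round torus $(S^1)^n\subseteq\mathbb C^n$, with $F_j(z)=\mathrm i z^je_j$.*

*Then there are an* (**OCP**) *with $\bar X_0=\bar X_f$ and a constant $C$ with the following property. Start from the constant curve with zero control, and take any radii $\Delta_k\ge C4^{-k}$. Every subproblem has a unique solution, this solution is smooth, and*
$$\|X_k-\tilde X\|_\infty+\|u_k-\tilde u\|_\infty\le C2^{-k}.$$
*The limit $(\tilde X,\tilde u)$ is feasible and is not an extremal. The problem can be chosen fully actuated at either the velocity or the acceleration level.*

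The proof is in Appendix A. The cost is a sum of control energy, fuel consumption and a time-dependent state cost.

**Remark 1.** The trust regions are never active, so the same run occurs with the hard trust regions of [2], with radii of order $4^{-k}$. The example can also be put in the format of [1]. A clock state with no terminal condition makes it autonomous, a decoupled integrator separates the start from the goal, and a cutoff away from the run gives compact supports. These changes do not affect the conclusion.

**Remark 2.** By Lemma 1, every cluster point of the normalized multipliers of this run has $p^0=0$ and vanishes on $\mathcal T$. The multiplier convergence behind the shooting acceleration of [1] therefore fails as well.

Condition (a) involves only the embedding. We next show that it is often unavoidable.

**Lemma 4** (Curvature Lemma). *If $H$ contains a nontrivial element of finite order, then every realization of $G$ satisfies (a).*

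*Proof.* We use two classical results.

* On a complete submanifold of $\mathbb R^N$, let $\Omega$ be the open set where the nullity space $\{v:\mathrm{II}(v,\cdot)=0\}$ has minimal dimension. On $\Omega$ these spaces form an integrable distribution, whose leaves are complete affine subspaces of $\mathbb R^N$ (Ferus [8]; see also [9]).
* A homeomorphism of prime order of a Euclidean space has a fixed point (Smith [10]).

Suppose that (a) fails. Then every left-invariant field $Z\in[\mathfrak g,\mathfrak g]$ lies in the nullity space at every point. That space is the kernel of the differential of the Gauss map $x\mapsto T_xM$. Hence the Gauss map is invariant under the flow of $Z$, which is right multiplication by $\exp(tZ)$.

This flow consequently preserves $\Omega$. Being tangent to the nullity distribution, it preserves each leaf. Fix a leaf $\Lambda$. Since $M$ is closed, it is complete, so $\Lambda$ is an affine subspace and is closed in $M$. The elements $\exp(tZ)$ generate $[G,G]$, so right multiplication by $H$ preserves $\Lambda$. This action is free. As $H$ contains an element of prime order, Smith's theorem is contradicted. ∎

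### B. A Safe Realization

The circle can be embedded so that the angle is locally an affine function of the ambient coordinates. Let $\beta:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define $\Gamma:\mathbb R\to\mathbb C$, up to translation, by
$$\Gamma'(s)=\mathrm i^r\big(1-\beta(s-r)+\mathrm i\beta(s-r)\big),\qquad s\in[r,r+1],\ r\in\mathbb Z.\tag{3}$$
Since $\Gamma'(s+1)=\mathrm i\Gamma'(s)$, the curve is $4$-periodic. Its tangent turns monotonically through $2\pi$ in one period, so $\Gamma$ embeds $\mathbb R/4\mathbb Z$ as a square with rounded corners.

Formula (3) remains valid on $J_r=(r-\frac13,r+\frac43)$. Hence there is an affine function $\ell_r:\mathbb C\to\mathbb R$, with linear part $z\mapsto\operatorname{Re}(\mathrm i^{-r}z)+\operatorname{Im}(\mathrm i^{-r}z)$, such that $\ell_r(\Gamma(s))=s$ on $J_r$.

Take a thin tubular neighborhood of the curve. Let $O_r$ be its part lying over $\Gamma((r-\frac14,r+\frac54))$, and set
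$$V=\Gamma'\circ\ell_r\quad\text{on }O_r.\tag{4}$$
If the neighborhood is thin enough, then $\ell_r(O_r)\subseteq J_r$, and on $O_r\cap O_{r+1}$ both formulas give the constant $\mathrm i^{r+1}$. Thus $V$ is well defined. After shrinking the neighborhood, we extend $V$ smoothly to $\mathbb C$.

Now suppose that $H$ is torsion-free. A connected Lie group is diffeomorphic to the product of a Euclidean space and a connected maximal compact subgroup [11]. A nontrivial compact connected Lie group has torsion, so $H$ is diffeomorphic to a Euclidean space. The principal bundle $G\to G/H$ then has contractible fibers and is trivial [12]. As $G/H$ is connected and abelian, we obtain a diffeomorphism
$$G\cong\mathbb R^{n_1}\times(\mathbb R/4\mathbb Z)^{n_2}$$
whose second component is a homomorphism. The angular components $C_j^1,\dots,C_j^{n_2}$ of each $f_j$ are therefore constant.

Embed the first factor by the identity and each circle by $\Gamma$. Extend $f_j$ by
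$$F_j=\big(F_j^\flat,\ C_j^1V(z^1),\dots,C_j^{n_2}V(z^{n_2})\big),\tag{5}$$
where $F_j^\flat$ is any smooth extension of the $\mathbb R^{n_1}$-component.

**Theorem 5** (Safe Realization). *If $H$ is torsion-free, the realization (5) in $\mathbb R^{n_1+2n_2}$ is safe.*

Appendix B shows that, along any convergent run, the redundant terminal equations become exactly redundant after finitely many iterations.

*Proof of Theorem 2.* Theorem 5 gives sufficiency. Lemma 4 and Theorem 3 give necessity. If $G$ is compact, then $H$ is compact and connected, so it is torsion-free only when it is trivial. ∎

## IV. False Convergence from Generic Initial Guesses

Theorem 3 covers many realizations, but only one initial guess. For a suitable realization, failure is also typical. Take $G=\mathbb R^2$ and the problem
$$\min\int_0^\pi\Big(u^2+v^2-\frac{s^2}2\Big)dt,\qquad \dot s=u,\quad\dot q=v,\tag{6}$$
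from $(s,q)=(0,0)$ to $(0,\pi)$. By Wirtinger's inequality it is strongly convex on its feasible set. Its only extremal is $(u,v)=(0,1)$, with cost $\pi$. Append the states $\sigma=s^2$ and $\tau=\sigma q$, and extend the dynamics by
$$F_1=(1,0,2s,2sq),\qquad F_2=(0,1,0,\sigma).\tag{7}$$

**Theorem 6** (Generic Failure). *Apply E-SCP to (6)–(7) without control bounds or trust regions. For an open dense set of initial guesses in $C^0([0,\pi];\mathbb R^4\times\mathbb R^2)$, every subproblem has a unique solution, and the run converges uniformly at a geometric rate. Its limit is the feasible trajectory with*
$$u=0,\qquad v=1+c_*\cos2t,\qquad c_*\ne0,$$
*which is not an extremal. For the guess $(s,q,\sigma,\tau)=(\sin t,0,\sin^2t,0)$ with zero control, the limiting cost is $3\pi$.*

The proof is in Appendix C. Each such run is unchanged if one imposes a sufficiently large compact $U$ and sufficiently large radii. In the original coordinates $(s,q)$, every run converges to the optimum.

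## V. Conclusions

For the problems of Section II, a change of embedding can extend the extremality guarantee of [1] to prescribed endpoints exactly when $\overline{[G,G]}$ is torsion-free. For spatial rotations, such a guarantee requires changing the algorithm or restricting the problems. One option, in the spirit of [3], is to impose only the projection of the terminal condition onto $\mathcal T$. The proof of Lemma 1 then shows, in any realization, that the limit of a convergent run is an extremal provided it ends at $\bar X_f$.

The negative results have limits. The problem in Theorem 3 depends on the realization, and its run has a time-reversal symmetry. Theorem 6 is stable under changes of the initial guess, but we do not claim stability under changes of the data. Whether failure can occur from an open set of guesses for the standard quaternion realization remains open.

## Appendix

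### A. Proof of Theorem 3

The iterates will perform an out-and-back maneuver whose amplitude halves at each step. We first compute the constraint that this maneuver creates, and then choose a cost whose descent directions it blocks.

Translate coordinates so that the base point is $0$. In case (a) the base point is $\bar x$, and in case (b) it is $(1,\dots,1)$. Let $F=[F_1\cdots F_n]$. The time interval is $[-2,2]$.

Let $\kappa:[-2,2]\to\mathbb R^n$ be smooth, even and compactly supported in $(-1,1)$, and put $\chi=\dot\kappa$. For small $\eta>0$, set $W_k=2^{-k}\eta$. Define $x_0=0$ and
$$\dot x_{k+1}=\sum_j\chi^j\big[W_{k+1}F_j(x_k)+W_kDF_j(x_k)(x_{k+1}-x_k)\big],\qquad x_{k+1}(-2)=0.\tag{8}$$
Let $\Psi_k$ be the transition matrix of $W_k\sum_j\chi^jDF_j(x_k)$. All $O(\cdot)$ bounds below are uniform in $k$, $t$ and small $\eta$.

If the right-hand side of an ODE is odd in $t$, its solutions are even, by uniqueness at $t=0$. Hence all $x_k$ are even. If $\|x_k\|_\infty\le1$, Grönwall's inequality gives $x_{k+1}=O(W_{k+1})$. By induction, for small $\eta$,
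$$x_k=O(W_k),\qquad\Psi_k=\mathrm{Id}+O(W_k).\tag{9}$$

**Lemma 7** (Hidden Constraint). *One can choose $\kappa$ and a nonzero smooth even function $c:[-2,2]\to\mathbb R^n$, compactly supported in $(-1,1)$ and independent of $\eta$, so that for every $k\ge2$ some covector $\lambda_k$ satisfies*
$$\lambda_k\Psi_k(2,t)F(x_k(t))=c(t)^\top+O(\eta).\tag{10}$$

*Proof in case (a).* On $[-1,0]$, let $\kappa$ trace a closed loop at the origin in the $(a,b)$ coordinate plane, stationary near both ends, with $\int_{-1}^0\kappa^a\,d\kappa^b=1$. Extend it evenly. Set
$$P=F(0)\kappa,\qquad Q=\sum_i\chi^iDF_i(0),\qquad S(t)=\int_{-2}^tQP .$$
Then $S$ is even and compactly supported in $(-1,1)$. The classical computation for a small loop gives
$$S(0)=DF_b(0)F_a(0)-DF_a(0)F_b(0)=[f_a,f_b](\bar x).$$
By (a), there is a covector $\nu$ annihilating $T_0M$ with $\nu DF_j(0)S(0)\ne0$. Define $c^i(t)=\nu DF_i(0)S(t)$.

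Expanding (8) with $W_k=2W_{k+1}$ gives
$$\dot x_{k+1}=W_{k+1}\big[\dot P+Q(2x_{k+1}-x_k)\big]+O(W_{k+1}^3).$$
It follows that $x_k=W_kP+O(W_k^2)$ for $k\ge1$. Thus $2x_{k+1}-x_k=O(W_{k+1}^2)$ for $k\geq1$, and so
$$x_k=W_kP+O(W_k^3)\qquad(k\ge2).$$

Let $\hat x_k$ solve the nonlinear equation $\dot x=W_kF(x)\chi$ with $x(-2)=0$. This curve is even, lies on $M$, and equals $W_kP+W_k^2S+O(W_k^3)$. Hence
$$x_k-\hat x_k=-W_k^2S+O(W_k^3)\qquad(k\ge2).$$
The transition matrix $\hat\Psi_k$ of the linearization along $\hat x_k$ therefore satisfies $\Psi_k-\hat\Psi_k=O(W_k^3)$. It preserves tangent spaces, and $\hat x_k(2)=0$, so $\nu\hat\Psi_k(2,t)F_i(\hat x_k(t))=0$. Consequently
$$\nu\Psi_k(2,t)F_i(x_k)=\nu\hat\Psi_k(2,t)\big[F_i(x_k)-F_i(\hat x_k)\big]+O(W_k^3)=-W_k^2c^i(t)+O(W_k^3).$$
Take $\lambda_k=-W_k^{-2}\nu$.

*Proof in case (b).* Take $\kappa=\kappa^1e_1\ne0$ and put $\rho=\mathrm i\kappa^1$. The first complex coordinate of $x_k$, before translation, obeys
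$$\dot z_{k+1}=W_{k+1}\dot\rho\,(2z_{k+1}-z_k),\qquad z_0=1.$$
Starting from $z_k=1+O(W_k)$ and substituting three times, we get
$$z_k=\sum_{l=0}^3a_{k,l}(W_k\rho)^l+O(W_k^4).$$
Here $a_{k,0}=1$, $a_{0,l}=0$ for $l\ge1$, and
$$(l+1)a_{k+1,l+1}=2a_{k+1,l}-2^la_{k,l}.$$
Thus $(a_{k,1},a_{k,2},a_{k,3})$ equals $(1,0,-\frac43)$ for $k=2$ and $(1,0,0)$ for $k\ge3$.

The first coordinate of $\Psi_k(2,t)F_i(x_k)$ is zero for $i\ne1$. For $i=1$ it is $\mathrm iz_ke^{-W_k\rho}$, whose real part is
$$\big(a_{k,3}+\tfrac13\big)W_k^3(\kappa^1)^3+O(W_k^4)\qquad(k\ge2).$$
The coefficient is $-1$ or $\frac13$. Rescaling gives (10) with $c=(\kappa^1)^3e_1$. ∎

**Step 1: The problem.** We may multiply $c$ by a constant before choosing $\eta$. Do so in such a way that some component $c^j$ has oscillation greater than $2$, and its primitive is at uniform distance greater than $1$ from every affine function. This is possible because $c$ is not constant.

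Choose the following data:

* a smooth function $\alpha$ vanishing on $[-1,1]$, with $\int_{-2}^{-1}\alpha^2=\int_1^2\alpha^2=2$;
* a smooth function $\gamma$ supported in $(-1,1)$, with $\int\gamma=1$;
* a linear map $L:\mathbb R^N\to\mathbb R^n$ with $LF(0)=\mathrm{Id}$.

Put $\theta(w)=(1-w/\eta)(1-2w/\eta)$. The state is $(w,x)$ and the controls are $(v,u_+,u_-)\in[-1,1]\times[0,1]^{2n}$. With $\omega=u_+-u_-$, the dynamics and endpoints are
$$\dot w=\alpha v,\qquad\dot x=F(x)(w\chi+\omega),\qquad(w,x)(\pm2)=(\eta,0).$$
The running cost is
$$v^2+\|u_+\|^2+\|u_-\|^2+\sum_i(u_+^i+u_-^i)+\gamma(t)\Big(2\eta w-\frac{w^2}2\Big)+\theta(w)\,\dot c(t)^\top Lx .$$

**Step 2: The run.** We first omit the trust-region penalty. We claim that iterate $k$ has $u_\pm=0$, has $w=W_k$ on $[-1,1]$, and has the component $x_k$ given by (8). This holds for the constant initial guess. Assume it for $k$.

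For any competitor in (**LEOCP**)$_{k+1}$, the state $w$ equals a constant $W$ on $[-1,1]$. By (2), $x=x^W+\delta$, where $x^W$ solves (8) with $W$ in place of $W_{k+1}$, and
$$\delta(t)=\int_{-2}^t\Psi_k(t,s)F(x_k(s))\,\omega(s)\,ds .$$
For every $W$, the curve $x^W$ is even, so $x^W(2)=0$. The terminal condition on $x$ is therefore $\delta(2)=0$. Since $\dot c$ is odd, we also have $\int\dot c^\top Lx^W=\int\dot c^\top Lx_k=0$.

Up to a constant, the subproblem thus splits into two independent problems, with costs
$$\mathcal J_1=\int v^2+(2\eta-W_k)W,$$
$$\mathcal J_2=\int\Big(\|u_+\|^2+\|u_-\|^2+\sum_i(u_+^i+u_-^i)\Big)+\theta(W_k)\int\dot c^\top L\delta .$$

For fixed $W$, and without bounds on $v$, the least value of $\int v^2$ is $(W-\eta)^2$. It is attained only at $v=\frac12\operatorname{sign}(t)\,\alpha\,(\eta-W)$. Hence $\mathcal J_1$ is minimized only at $W=W_k/2$, and for small $\eta$ the corresponding control satisfies $|v|<1$.

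For $\mathcal J_2$, note that $\theta(W_0)=\theta(W_1)=0$ and that $0\le\theta(W_k)\le1$ for all $k$. By Fubini's theorem and (9),
$$\int\dot c^\top L\delta=-\int c^\top\omega+O(\eta)\|\omega\|_{L^1}.$$
For $k\ge2$, applying $\lambda_k$ to $\delta(2)=0$ and using (10) gives
$$\int c^\top\omega=O(\eta)\|\omega\|_{L^1}.$$
For small $\eta$, the last term of $\mathcal J_2$ is therefore at most half the fuel term in absolute value. The unique minimizer is $u_\pm=0$, which proves the claim.

The run converges uniformly at rate $2^{-k}$. With $\Delta_k\ge C4^{-k}$, the nonnegative penalty vanishes at each of these solutions, so they remain the unique solutions when it is restored.

**Step 3: The limit is not an extremal.** The limit has $\tilde x=0$ and $\tilde u_\pm=0$, it has $\tilde w=0$ on $[-1,1]$, and $|\tilde v|<1$. Suppose that $(p^0,p_w,p_x)$ is a multiplier, and set $\mu^i=\langle p_x,f_i\rangle$. The body velocity is zero and $\theta(0)=1$, so the adjoint equation gives
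$$\dot\mu=-p^0\dot c .$$
Maximality at $u_\pm=0$ gives $|\mu^i|\le|p^0|$ for all $i$.

If $p^0<0$, normalize it to $-1$. Then $\mu^j-c^j$ is constant, which is impossible because $c^j$ has oscillation greater than $2$. If $p^0=0$, then $\mu=0$ and $p_w$ is constant. Maximality at the interior control $\tilde v$ gives $\alpha p_w=0$, so the whole multiplier vanishes. This is a contradiction.

**Step 4: Acceleration inputs.** Add a state $\zeta\in\mathbb R^n$ with $\dot\zeta=\omega$ and $\zeta(\pm2)=0$, and use the body velocity $w\chi+\zeta$. Step 2 holds with $\zeta$ in place of $\omega$ in $\delta$, because $\|\zeta\|_{L^1}\le4\|\omega\|_{L^1}$.

In Step 3 we now have $\dot\mu=-p^0\dot c$, $\dot p_\zeta=-\mu$ and $|p_\zeta^i|\le|p^0|$. If $p^0=-1$, a primitive of $c^j$ lies within distance $1$ of an affine function, contrary to Step 1. If $p^0=0$, then $p_\zeta$, $\mu$ and $p_w$ vanish in turn. ∎

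### B. Proof of Theorem 5

Fix a convergent run and one circle coordinate $z$. By (2) and (5), its equation in (**LEOCP**)$_{k+1}$ is
$$\dot z=\vartheta V(z_k)+\vartheta_kDV(z_k)(z-z_k),\qquad z(t_0)=\Gamma(\bar\varphi).\tag{11}$$
Here $\vartheta$ and $\vartheta_k$ are the same fixed linear combination of the components of $\xi$ and $\xi_k$, respectively. Set
$$\varphi=\bar\varphi+\int_{t_0}^t\vartheta,\qquad\varphi_k=\bar\varphi+\int_{t_0}^t\vartheta_k .$$
The $\vartheta_k$ are bounded and converge weakly, so $\varphi_k$ converges uniformly to some $\tilde\varphi$. The limit of the run is feasible, so $z_k\to\Gamma(\tilde\varphi)$ uniformly.

We claim that, for all large $k$ and every $\vartheta\in L^\infty$, the solution of (11) is
$$z=\Gamma(\varphi_k)+\Gamma'(\varphi_k)(\varphi-\varphi_k).\tag{12}$$

Partition $[t_0,t_f]$ into finitely many intervals, each of which $\tilde\varphi$ maps into some $(r-\frac14,r+\frac54)$. We argue by induction over these intervals. Formula (12) holds at $t_0$.

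Suppose that it holds at the left endpoint of one interval, for all large $k$ and all $\vartheta$. For large $k$, we have $z_k\in O_r$ and $\varphi_k\in J_r$ throughout that interval. Applying $\ell_r$ to (12) gives $\ell_r(z)=\varphi$ at the left endpoint. By (4), $d\ell_r\,V=1$ and $d\ell_r\,DV=0$ on $O_r$. Equation (11) then gives $\ell_r(z)=\varphi$ on the whole interval.

Taking $\vartheta=\vartheta_{k+1}$ shows that $\ell_r(z_{k+1})=\varphi_{k+1}$ there. After raising the threshold on $k$ by one, we thus have $\ell_r(z_k)=\varphi_k$ as well. Equation (11) becomes
$$\dot z=\vartheta\,\Gamma'(\varphi_k)+\vartheta_k\Gamma''(\varphi_k)(\varphi-\varphi_k).$$
This is the derivative of the right-hand side of (12), which completes the induction.

For $k\ge1$, the iterates satisfy $z_k(t_f)=\Gamma(\tilde\varphi(t_f))$. Applying the last $\ell_r$ gives $\varphi_k(t_f)=\tilde\varphi(t_f)$ for large $k$. By (12), $z(t_f)$ then lies on the tangent line to the curve at the goal, whatever the control.

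This holds for every circle, and the other coordinates are Euclidean. Hence, for large $k$, every solution of the linearized dynamics starting at $\bar X_0$ satisfies $X(t_f)-\bar X_f\in\mathcal T$. The subproblem is therefore unchanged if its terminal condition is replaced by $\Pi(X(t_f)-\bar X_f)=0$, where $\Pi$ is the orthogonal projection onto $\mathcal T$.

The PMP for this equivalent problem provides multipliers with $p_k(t_f)=p_k(t_f)\Pi$ and $|p_k^0|+\|p_k(t_f)\|=1$. Any cluster point satisfies the hypothesis of Lemma 1, so the limit of the run is an extremal. ∎

### C. Proof of Theorem 6

**The recursion.** For $k\ge1$, we have $\dot s_k=u_k$ and $\dot q_k=v_k$, and the endpoint conditions hold. Put $e_k=\sigma_k-s_k^2$. Differentiation shows that the linearized dynamics have the solution
$$\sigma=2s_ks-s_k^2,\qquad\tau=s_k^2q+2s_kq_k(s-s_k)+\int_0^te_k(v-v_k).$$
Since $s_k(\pi)=0$, the condition $\sigma(\pi)=0$ is automatic, and $\tau(\pi)=0$ reduces to
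$$\langle e_k,v-v_k\rangle_{L^2}=0 .$$

The subproblem now separates. Its $s$-part gives $-2\ddot s_{k+1}=s_k$ with Dirichlet conditions. That is, $s_{k+1}=Ks_k$, where $K\sin lt=\sin lt/(2l^2)$. Moreover,
$$e_{k+1}=-(s_{k+1}-s_k)^2 .$$

Let $\bar e_k$ be $e_k$ minus its mean. When $\bar e_k\ne0$, put $n_k=\bar e_k/\|\bar e_k\|_{L^2}$. The $v$-part minimizes $\|v-1\|_{L^2}$ among functions of mean $1$ with $\langle n_k,v\rangle=\langle n_k,v_k\rangle$. Therefore
$$v_{k+1}=1+\langle n_1,v_1\rangle\prod_{l=1}^{k-1}\langle n_l,n_{l+1}\rangle\;n_k.\tag{13}$$

Suppose that $\langle s_1,\sin t\rangle\ne0$. Then $s_k-s_{k-1}$ is a nonzero multiple of $\sin t+O(4^{-k})$. Thus $n_k$ converges uniformly, at rate $4^{-k}$, to the normalization of $\cos2t$. The product in (13) converges geometrically, and its limit is nonzero if no factor vanishes. Also, $s_k\to0$ geometrically in $C^1$. The states $q_k,\sigma_k,\tau_k$ then converge by the formulas above. This gives the asserted limit whenever
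$$\langle s_1,\sin t\rangle\ne0,\qquad\langle\bar e_1,v_1\rangle\ne0,\qquad\langle\bar e_k,\bar e_{k+1}\rangle\ne0\quad(k\ge1).\tag{14}$$

**The first iteration.** The linearization of (7) is triangular. The first subproblem therefore minimizes $\|u\|^2_{L^2}+\|v\|_{L^2}^2$ plus a linear functional, under four affine constraints. All its coefficients are continuous polynomial maps of the initial guess. Where the Gram determinant of the constraints is nonzero, the solution is unique, continuous in the guess, and rational along every line of guesses. Each quantity in (14) is then also continuous and rational along lines.

For the particular guess in the theorem, the four constraints are
$$\int u=0,\qquad\int u\sin t=0,\qquad\int v=\pi,\qquad\int v\sin^2t=0 .$$
They are independent, and the solution has
$$s_1=\tfrac12\sin t,\qquad e_1=\tfrac14\sin^2t,\qquad v_1=1+2\cos2t .$$
Every $\bar e_k$ is a nonzero multiple of $\cos2t$. Hence (14) holds, $v_k=v_1$ for all $k\geq1$, and the limiting cost is $\int_0^\pi v_1^2=3\pi$.

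**Genericity.** On any line through this guess, the Gram determinant and the quantities in (14) are nonzero rational functions. All the conditions therefore hold outside a countable subset of that line, which proves density.

Near a guess satisfying them, the convergence of $n_k$ is uniform in the guess. All but finitely many conditions in (14) then hold throughout a neighborhood, and the remaining ones persist by continuity. This proves openness. ∎
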